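# A SINGLE PROOF OF THE ENVELOPE THEOREM FOR CONVEX AND DIFFERENTIABLE MULTIOBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Balbás, Fernández and Jiménez Guerra on the sensitivity of multiobjective programs in Banach spaces. We keep their assumptions that the Lagrange multiplier is differentiable in the parameter and that the constraint is differentiable in the parameter, uniformly along the chosen solutions. One first-order identity settles the convex and differentiable cases together. In the differentiable case one of their hypotheses becomes unnecessary, and a pointwise Lipschitz bound replaces differentiability of the solutions.

## 1. INTRODUCTION

A multiobjective program seldom has a least value, but it may acquire one when its objective $f$ is composed with a positive operator $T$. If $x_p$ is a solution found in this way and the constraint depends on a parameter $p$, one wants the differential of $p\mapsto f(x_p)$. The main result of Balbás *et al.* [1, Theorem 12] expresses it through a Lagrange multiplier and the differential of that multiplier. Later versions using set-valued derivatives are due to Jiménez Guerra *et al.* [7] (see the corrigendum [6]) for convex programs, and to García and Melguizo Padial [5] for differentiable ones.

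The proof in [1] rests on two envelope (there, "envolvent") theorems with separate proofs. For convex programs it bounds the increment of the optimal value from both sides and then estimates a chain of remainders. For differentiable programs it applies the chain rule to the solution map, and needs an additional hypothesis, called (H) in Remark 4 below. In scalar programming with finitely many constraints, the corresponding step is usually made by noting that a constraint with a positive continuous multiplier stays active; see Blot and Yilmaz [3, Section 4.2]. That reasoning does not extend to general ordering cones.

Our purpose is to replace the two proofs by one. We evaluate the increment of the Lagrangian at the old parameter and at the new one, and obtain the same expansion both times. Complementary slackness then traps the error of the envelope formula between the two increments. Only at that point do we distinguish the cases: the increments have the right signs for convex programs and are negligible for differentiable ones. The differential of the solution map, hypothesis (H) and the discussion of active constraints all disappear.

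Two-sided comparison is an old idea. Besides the convex case of [1], it appears in Benveniste and Scheinkman [2], Milgrom and Segal [8], and Clausen and Strub [4]. For convex programs alone, our argument is a shorter arrangement of it. The final splitting of the objective space is taken from [1]. What is new, to our knowledge, is that the same comparison proves the differentiable case of the theorem.

Section 2 fixes the setting. Sections 3 and 4 contain the whole proof, which uses no result of the papers cited. Section 5 gives a program covered by our statement but not by that of [1].

## 2. NOTATIONS AND PRELIMINARIES

The setting and the definitions are those of [1]. The spaces $X,Y,Z,P$ are Banach spaces, with $Y$ and $Z$ ordered by closed convex cones $Y_+$ and $Z_+$, the first one pointed. Given $X_0\subseteq X$, an open set $P_0\subseteq P$ and maps $f:X_0\to Y$, $g:X_0\times P_0\to Z$, we study the programs

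$$\operatorname{Min} f(x)\quad\text{subject to}\quad x\in X_0,\quad g(x,p)\le 0. \tag{$1_p$}$$

Write $g_p=g(\cdot,p)$ and $g_x=g(x,\cdot)$. The program $(1_p)$ is *convex* if $X_0$, $f$ and $g_p$ are convex. It is *differentiable* if $X_0$ is open and $f$, $g_p$ are of class $C^1$. Differentials are Fréchet differentials, and $L(Z,Y)$, $L(Z,W)$ denote spaces of bounded operators with the operator norm.

Let $W$ be an order complete Banach lattice. We use only that its positive cone is pointed and that $0\le a\le b$ implies $\|a\|\le\|b\|$. Let $T:Y\to W$ be a bounded linear surjection with $T(Y_+\setminus\{0\})\subseteq W_+\setminus\{0\}$, whose kernel has a closed complement $Y_T$. The restriction $T^*$ of $T$ to $Y_T$ has a bounded inverse, by the open mapping theorem. If $\pi$ is the bounded projection onto $\operatorname{Ker}T$ along $Y_T$, then $T^{*-1}T+\pi$ is the identity of $Y$.

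*Definition 1* — A feasible point $x_p$ of $(1_p)$ is *$T$-optimal* if $Tf(x_p)\le Tf(x)$ for all feasible $x$.

We suppose that a $T$-optimal point $x_p$ has been chosen for each $p\in P_0$.

*Definition 2* — Let $L_p\in L(Z,W)$ satisfy $L_p(Z_+)\subseteq W_+$, and form the Lagrangian

$$\Lambda_p(x)=Tf(x)+L_p\,g(x,p).$$

We call $L_p$ a *Lagrange $T$-multiplier*

2.1. of a convex program $(1_p)$, if $\inf_{x\in X_0}\Lambda_p(x)$ equals the optimal value $Tf(x_p)$;

2.2. of a differentiable program $(1_p)$, if $L_p\,g(x_p,p)=0$ and $(d\Lambda_p)_{x_p}=0$.

Under 2.1 we have $Tf(x_p)\le\Lambda_p(x_p)\le Tf(x_p)$, the second inequality by feasibility. Thus $x_p$ minimizes $\Lambda_p$ under 2.1 and is a critical point of $\Lambda_p$ under 2.2. In both cases complementary slackness holds:

$$L_p\,g(x_p,p)=0. \tag{2}$$

## 3. THE ENVELOPE THEOREM

Fix $p_0\in P_0$ and put $h=p-p_0$. The symbols $o(h)$ and $O(h)$ stand for vector functions of $p$ whose norms are $o(\|h\|)$ and $O(\|h\|)$ as $p\to p_0$.

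We keep the standing assumptions of [1, conditions (2) and (3)]. Namely, each $g_{x_p}$ is differentiable at $p_0$ and, with $A=(dg_{x_{p_0}})_{p_0}$,

$$\|(dg_{x_p})_{p_0}-A\|\to0,\qquad g(x_p,p)-g(x_p,p_0)=(dg_{x_p})_{p_0}h+o(h). \tag{3}$$

They are used only through their immediate consequence

$$g(x,p)-g(x,p_0)=Ah+o(h)\qquad\text{for } x=x_p \text{ and for } x=x_{p_0}. \tag{4}$$

*Theorem 3* — Assume (3). Let $L_p$ be a Lagrange $T$-multiplier of $(1_p)$ for each $p\in P_0$, with $L_p\to L_{p_0}$ as $p\to p_0$. Suppose that either

(a) the programs are convex and the multipliers are as in 2.1, or

(b) the programs are differentiable, the multipliers are as in 2.2, and $x_p-x_{p_0}=O(h)$.

Then $G(p)=Tf(x_p)$ is differentiable at $p_0$, and $(dG)_{p_0}=L_{p_0}A$.

PROOF : Put

$$w=G(p)-G(p_0)-L_{p_0}Ah,\qquad v=g(x_p,p)-g(x_{p_0},p_0).$$

We must show that $w=o(h)$. Let $s$ be either $p_0$ or $p$. Changing the parameter in one of the two terms of $v$, we get from (4)

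$$g(x_p,s)-g(x_{p_0},s)=v-Ah+o(h). \tag{5}$$

Apply $L_s$ and add $G(p)-G(p_0)$. Since $L_s\to L_{p_0}$, this gives

$$\Delta_s:=\Lambda_s(x_p)-\Lambda_s(x_{p_0})=w+L_sv+o(h). \tag{6}$$

By (2) and feasibility, $L_{p_0}v=L_{p_0}g(x_p,p)\le0$ and $L_pv=-L_p\,g(x_{p_0},p_0)\ge0$. Hence

$$\Delta_{p_0}+o(h)\ \le\ w\ \le\ \Delta_p+o(h). \tag{7}$$

In case (a), $\Delta_p\le0\le\Delta_{p_0}$, because $x_s$ minimizes $\Lambda_s$.

In case (b), $\Delta_{p_0}=o(h)$, because $x_{p_0}$ is a critical point of $\Lambda_{p_0}$ and $x_p-x_{p_0}=O(h)$. Also $v=O(h)$, by (5) with $s=p_0$ and the differentiability of $g_{p_0}$. So (6) gives $\Delta_p=\Delta_{p_0}+(L_p-L_{p_0})v+o(h)=o(h)$.

In either case (7) yields $\alpha\le w\le\beta$ with $\alpha,\beta=o(h)$. Then $0\le w-\alpha\le\beta-\alpha$, and so $\|w\|\le\|\alpha\|+\|\beta-\alpha\|=o(h)$. ∎

*Remark 4* : Case (a) is Theorem 6 of [1]. Theorem 7 of [1] concerns differentiable programs and does not require continuous multipliers. It assumes instead that $p\mapsto x_p$ is differentiable at $p_0$ and that

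$$L_{p_0}v=o(h). \tag{H}$$

That theorem is also contained in the proof above. Neither (6) for $s=p_0$ nor the estimate $\Delta_{p_0}=o(h)$ uses continuity of the multipliers, and together they give $w=-L_{p_0}v+o(h)$. Thus, for differentiable programs with $x_p-x_{p_0}=O(h)$, condition (H) is equivalent to the envelope formula. By Theorem 3, it then holds automatically when the multipliers are continuous at $p_0$.

## 4. SENSITIVITY ANALYSIS

It remains to recover the component of $f(x_p)$ in $\operatorname{Ker}T$. Fix $z\in Z\setminus\{0\}$.

*Definition 5* — An operator $R_p\in L(Z,Y)$ is a *Lagrange multiplier* of $(1_p)$ if $TR_p$ is a Lagrange $T$-multiplier of $(1_p)$ and $\pi f(x_p)=-\pi R_p(z)$.

*Theorem 6* — Assume (3). Suppose that the programs $(1_p)$, $p\in P_0$, are all convex, or that they are all differentiable and $x_p-x_{p_0}=O(h)$. Let $R_p$ be a Lagrange multiplier of $(1_p)$ in the corresponding sense, and let $R:p\mapsto R_p$ be differentiable at $p_0$. Then $F(p)=f(x_p)$ is differentiable at $p_0$, and for every $q\in P$

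$$(dF)_{p_0}(q)=T^{*-1}TR_{p_0}(dg_{x_{p_0}})_{p_0}(q)-\pi\big((dR)_{p_0}(q)(z)\big). \tag{8}$$

PROOF : Since $T^{*-1}T+\pi$ is the identity,

$$F(p)=T^{*-1}G(p)-\pi R_p(z).$$

The multipliers $L_p=TR_p$ are continuous at $p_0$, so Theorem 3 gives $(dG)_{p_0}=TR_{p_0}A$. The right side is a fixed bounded linear function of the pair $(G(p),R_p)$, and differentiating it gives (8). ∎

*Remark 7* : Theorem 6 contains Theorem 12 of [1]. In the convex case our hypotheses are among those made there. In the differentiable case, [1] assumes both (H) and the differentiability of $p\mapsto x_p$ at $p_0$, and the latter implies $x_p-x_{p_0}=O(h)$. When the hypotheses hold at every point of $P_0$, formula (8) holds throughout $P_0$, which is the form of the conclusion in [1].

The printed statement in [1] names a single point $p_0$ in its hypotheses, but its proof uses them at each point where the formula is asserted. This is how it must be read. For instance, the scalar program $\operatorname{Min}x$ subject to $(-x,\,p-x)\le0$ satisfies all the hypotheses at $p_0=1$, while its value $\max\{p,0\}$ has no derivative at $0$.

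## 5. EXAMPLE

This example is not needed for the proof. It shows that Theorem 6 is strictly more general than Theorem 12 of [1].

Take $X_0=X=Y=\mathbb R^2$ and $P_0=P=W=\mathbb R$, with the usual orders, and $T(y)=y_1+y_2$. With $Y_T$ the diagonal,

$$T^{*-1}r=\tfrac r2(1,1),\qquad \pi(y)=\tfrac{y_1-y_2}{2}(1,-1).$$

Order $Z=\mathbb R^4$ by the cone $\{u: u_1\ge (u_2^2+u_3^2)^{1/2},\ u_4\ge0\}$. Put $\varphi(b)=\log(1+b^4)$ and

$$f(a,b)=(a,\varphi(b)),\qquad g((a,b),p)=(-a,\,-1,\,-p,\ p-1-b).$$

These programs are differentiable and not convex, and (3) holds with $Aq=(0,0,-q,q)$.

Write $\rho=(1+p^2)^{1/2}$ and $m=\max\{p-1,0\}$. Feasibility means $a\ge\rho$ and $b\ge p-1$, so the only $T$-optimal point is $x_p=(\rho,m)$. The map $p\mapsto x_p$ is Lipschitz but not differentiable at $p_0=1$. Hence neither case of [1, Theorem 12] applies at that point.

The functional

$$L_p(u)=u_1-\frac{u_2+pu_3}{\rho}+\varphi'(m)\,u_4$$

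is non-negative on $Z_+$, by the Cauchy–Schwarz inequality and $\varphi'(m)\ge0$. Moreover,

$$L_p\,g(x_p,p)=\varphi'(m)(p-1-m)=0,\qquad \Lambda_p(a,b)=\rho+\varphi(b)+\varphi'(m)(p-1-b),$$

so $L_p$ satisfies 2.2. For $z=(1,0,0,0)$, a Lagrange multiplier is

$$R_p(u)=\tfrac12L_p(u)\,(1,1)-\tfrac12u_1\big(\rho-\varphi(m)\big)(1,-1).$$

It is differentiable at $p_0=1$, since $\varphi(m)$ and $\varphi'(m)$ are $o(h)$ there. Theorem 6 therefore gives

$$(dF)_1(q)=\frac{q}{2\sqrt2}(1,1)+\frac{q}{2\sqrt2}(1,-1)=\Big(\frac q{\sqrt2},\,0\Big),$$

in agreement with $F(p)=(\rho,\varphi(m))$.

Finally, $L_1\,g(x_p,p)=(1+p)/\sqrt2-\rho<0$ for every $p\ne1$. The active-constraint argument recalled in the Introduction would need this quantity to vanish near $p=1$, so it is not available here.

## REFERENCES

1. A. Balbás, F. J. Fernández and P. Jiménez Guerra, On the envolvent theorem in multiobjective programming, *Indian J. Pure Appl. Math.* **26** (1995), 1035–47.
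2. L. M. Benveniste and J. A. Scheinkman, On the differentiability of the value function in dynamic models of economics, *Econometrica* **47** (1979), 727–32.
3. J. Blot and H. Yilmaz, Envelope theorems for static optimization and calculus of variations, arXiv:2108.10571 (2021).
4. A. Clausen and C. Strub, Reverse calculus and nested optimization, *J. Econom. Theory* **187** (2020), 105019.
5. F. García and M. A. Melguizo Padial, A natural extension of the classical envelope theorem in vector differential programming, *J. Global Optim.* **63** (2015), 757–75.
6. F. García, M. A. Melguizo Padial and M. J. Muñoz-Bouzo, Corrigendum to [7], *J. Math. Anal. Appl.* **423** (2015), 834–40.
7. P. Jiménez Guerra, M. A. Melguizo and M. J. Muñoz-Bouzo, The envelope theorem for multiobjective convex programming via contingent derivatives, *J. Math. Anal. Appl.* **372** (2010), 197–207.
8. P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets, *Econometrica* **70** (2002), 583–601.
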